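# Payoff Monotone Reinforcement Learning Is Not Hannan Consistent with Three or More Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player with $J$ strategies and payoffs in $[0,1]$ observes only her own choices and payoffs. We call her learning rule payoff monotone if it is completely mixed and, after every history, a strategy with a weakly higher payoff has a weakly higher expected growth rate. Cross' rule, which Börgers and Sarin linked to replicator dynamics, is an example. We prove that the smallest long run average regret which a payoff monotone rule can guarantee, against opponents who may react to past play, is exactly $(J-2)/(J-1)$. If the horizon $T$ is known and $J\ge3$, the smallest worst case expected regret is of order $T/\log T$, even against payoff sequences fixed in advance. Cross' rule attains this order, and its leading constant is optimal up to a factor which tends to one as $J\to\infty$.

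*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Keywords: Reinforcement Learning, Replicator Dynamics, Regret.

## 1 Introduction

One reason for the interest in replicator dynamics is that it performs well in arbitrary environments. If $\dot p_j=p_j(u_j-p\cdot u)$, then for every path of payoff vectors $u$,

$$\int_0^t(u_j-p\cdot u)\,ds=\log p_j(t)-\log p_j(0)\le\log\frac1{p_j(0)}.$$

Thus the population does as well in the long run as the best fixed strategy (see [11]). A learning rule with this property is called Hannan consistent. Such rules exist even for a player who sees only her own choices and payoffs ([2], [7]).

Börgers and Sarin [6] showed that an individual with this information can resemble an evolving population. Under Cross' [8] reinforcement rule, her expected motion is exactly that of a discrete time replicator process. With small steps, her actual motion is close to replicator dynamics on bounded time intervals. They also showed that the resemblance fails in the long run, because the rule is absorbed in a pure strategy. They closed by asking how much their results depend on the functional form of the rule.

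One might hope that a better rule would keep the evolutionary expected motion and also inherit the long run performance of the replicator process. Such a rule could use its entire history, slow down near the boundary of the simplex, or reduce the noise in its updates. We show that with three or more strategies no such rule exists, and we compute the unavoidable loss.

We consider all *payoff monotone* rules. These are the completely mixed rules under which the expected growth rates of the choice probabilities are weakly ordered in the same way as the payoffs. Memory and step sizes are unrestricted. Payoffs lie in $[0,1]$.

Our main result concerns an infinite horizon and an opponent who knows the rule and observes past play. The lowest long run average regret which a payoff monotone rule with $J$ strategies can guarantee is

$$\rho=\frac{J-2}{J-1}.$$

Hannan consistency is therefore possible with two strategies, while with three the player can be made to lose half of the payoff range. For comparison, a player who never learns and always randomises uniformly guarantees $(J-1)/J$. In the worst case, the best payoff monotone rule is worth exactly as much as deleting one strategy from that player's list.

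The reason is that the player cannot raise the probability of a rare strategy without also selecting among the others. If the rare strategy pays 1, the most frequent strategy pays $q$, and the rest pay 0, then restoring the rare strategy pushes $J-2$ others down. When $q>1/(J-1)$, they lose more on a logarithmic scale than it gains. By repeating this, the opponent either inflicts regret or makes some strategy so rare that the player would not notice if it became good.

We next let the player know the horizon $T$. For $J\ge3$, the best worst case expected regret lies asymptotically between

$$\frac{\gamma_{J-1}^2}{4}\,\frac{T}{\log T}\qquad\text{and}\qquad\frac{\log J}{2}\,\frac{T}{\log T},$$

where $\gamma_m$ is the expected maximum of $m$ independent standard normal variables. The lower bound uses only payoff sequences fixed in advance. The upper bound is achieved by Cross' original rule with a suitable constant step. Since $\gamma_m^2\sim2\log m$, the ratio of the two constants tends to one as $J$ grows. Unrestricted rules achieve regret $\sqrt T$ up to logarithmic factors [2]. So the horizon needed for average regret $\varepsilon$ is polynomial in $1/\varepsilon$ in general, but exponential under payoff monotonicity. A version of this bound holds for approximately monotone rules.

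The closest earlier lower bound that we know is due to Mortazavi, Lin and Mehta [12]. They prove regret of order at least $T^{2/3}$ for an algorithm of Freeman et al. [9], whose internal weights have replicator expected motion and are mixed with uniform exploration. They too use a strategy which is first bad and then good. Orabona and Pál [13] show that mirror descent with decreasing steps can have linear regret. These results concern particular algorithms, whereas ours cover every rule whose choice probabilities satisfy an ordinal condition. Zimmert and Marinov [17] obtain nearly optimal regret with updates that are linear in the payoff, so linearity is not the obstacle. Rustichini [15] proves optimality properties of linear reinforcement in stationary environments, and Beggs [3] studies the Roth–Erev rule against general opponents. Börgers, Morales and Sarin [5] characterise rules by their expected motion in one round. They use the word "monotone" for a different condition, which concerns only the best strategies.

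Section 2 introduces the model. Section 3 proves the long run lower bound, and Section 4 constructs a rule which attains it. Section 5 treats known horizons, and Section 6 approximate monotonicity. Section 7 lists open questions.

## 2 Payoff Monotone Learning

The player has strategies $1,\dots,J$, where $J\ge2$. In round $n=1,2,\dots$ she draws a strategy $a(n)$ from a distribution $p(n)$, her *state*. An opponent selects a payoff vector $u(n)\in[0,1]^J$. He may randomise and may use all past play, but he does not see $a(n)$ before choosing. The player observes only $a(n)$ and $u_{a(n)}(n)$. We write $e_j$ for the $j$-th unit vector, and we omit the date when it is clear.

A *learning rule* gives $p(n)$ as a measurable function of the player's past observations. We assume throughout that all $p_j(n)$ are positive. The *regret* after $T$ rounds is

$$R_T=\max\Big\{0,\ \max_j\sum_{n\le T}\big(u_j(n)-u_{a(n)}(n)\big)\Big\}.$$

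A rule is *Hannan consistent* if $R_T/T\to0$ almost surely against every opponent.

Fix a history with state $p$, and let $p'$ be the next state. When the payoff vector is $u$, the expected growth rate of strategy $j$ is $g_j(u)=E[p'_j-p_j]/p_j$.

**Definition.** A rule is *payoff monotone* if, after every history and for every $u\in\{0,1\}^J$,

$$u_i\ge u_j\ \Longrightarrow\ g_i(u)\ge g_j(u).$$

This is a weak form of the usual monotonicity condition on selection dynamics [16]. Imposing it only for payoffs 0 and 1 makes our lower bounds stronger.

A *Cross rule* has the form

$$p(n+1)=p(n)+\theta_n\,u_{a(n)}(n)\,\big(e_{a(n)}-p(n)\big),$$

where the step $\theta_n\in[0,1)$ may depend on earlier observations. It satisfies $g_j(u)=\theta_n(u_j-p\cdot u)$ for all $u\in[0,1]^J$, as in Proposition 3 of [6], and so it is payoff monotone. All our upper bounds use Cross rules. The basic rule of Roth and Erev [14] is also payoff monotone: on payoffs 0 and 1 it acts as a Cross rule with $\theta_n=1/(Q_n+1)$, where $Q_n$ is the sum of the propensities.

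Our first observation is in the spirit of the characterisations in [5] and [16].

**Proposition 1** *For a payoff monotone rule there is, after every history, a number $\theta\ge0$ such that $g_j(u)=\theta(u_j-p\cdot u)$ for all $j$ and all $u\in\{0,1\}^J$.*

**Proof:** Let $F(k,x)$ be the next state if $k$ is chosen and pays $x$. Then $E[p']=\sum_kp_kF(k,u_k)$, which is affine on $\{0,1\}^J$. Hence, for $i\neq j$, we can write $g_i-g_j=c_0+\sum_kc_ku_k$.

This function vanishes whenever $u_i=u_j$. Evaluating it at $0$, at $e_k$ for $k\ne i,j$, and at $e_i+e_j$ gives $g_i-g_j=\theta_{ij}(u_i-u_j)$, with $\theta_{ij}=\theta_{ji}\ge0$. At $u=e_i$ all strategies other than $i$ have the same growth rate, so $\theta_{ij}=\theta_{ik}$. Thus all $\theta_{ij}$ have a common value $\theta$. The formula now follows from $\sum_jp_jg_j=0$. Q.E.D.

In our lower bounds the opponent chooses a vector of means $v(n)\in[0,1]^J$, and then draws the $u_j(n)\in\{0,1\}$ independently with these means. He is therefore the column player in one fixed $J\times2^J$ game. Write $\bar v(n)=p(n)\cdot v(n)$, and let $E_n$ denote expectation given the past and $v(n)$. By Proposition 1,

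$$E_n\,p_j(n+1)=p_j(n)\big[1+\theta_n(v_j(n)-\bar v(n))\big].\tag{1}$$

Since $1+x\le e^x$, the process

$$p_j(n)\exp\Big(-\sum_{t=m}^{n-1}\theta_t(v_j(t)-\bar v(t))\Big),\qquad n\ge m,\tag{2}$$

is a positive supermartingale. By the maximal inequality, given any history at date $m$ and any $s>0$, the following holds with probability at least $1-e^{-s}$:

$$\log p_j(n)\le\log p_j(m)+\sum_{t=m}^{n-1}\theta_t(v_j(t)-\bar v(t))+s\qquad\text{for all }n\ge m.\tag{3}$$

No bound on the noise of the rule is needed here.

The next result says that a very rare strategy is not rediscovered in time.

**Proposition 2** *Suppose that a payoff monotone rule faces $u=e_j$ in rounds $m,\dots,m+N-1$. Given the history at date $m$, the probability that $j$ is chosen in one of these rounds is at most $Np_j(m)$. For $q>0$, the probability that $p_j(n)\ge q$ for some $n\in[m,m+N]$ is at most $(N+1/q)\,p_j(m)$.*

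**Proof:** Compare this environment with the one in which $u=0$ in these rounds. The player's observations agree until she first chooses $j$. When $u=0$, equation (1) makes $p_j$ a martingale. The expected number of choices of $j$ is then $Np_j(m)$, and $p_j$ reaches $q$ with probability at most $p_j(m)/q$. Both assertions follow. Q.E.D.

## 3 The Long Run

In this section and the next we write $\alpha=1/(J-1)$, so that $\rho=1-\alpha$.

**Proposition 3** *Let $J\ge3$. For every payoff monotone rule there is an opponent, who reacts to past play and uses only payoffs 0 and 1, against whom*

$$\limsup_{T\to\infty}\frac{R_T}{T}\ge\frac{J-2}{J-1}\qquad\text{almost surely.}$$

**Proof:** Let $\tilde R_T=\max_j\sum_{n\le T}(v_j(n)-\bar v(n))$. By the strong law for bounded martingale differences, $R_T\ge\tilde R_T-o(T)$ almost surely. It therefore suffices to consider $\tilde R_T$.

Fix $\varepsilon\in(0,1/J)$ and an integer $K\ge1/\varepsilon$, and put $q=\alpha+\varepsilon<1$. The opponent can compute $p(n)$ from past play. He uses two kinds of *test* of a strategy $j$.

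- In a test of type A he plays $v=e_j$. The *target* is $q$.
- In a test of type B he plays $v=e_j+qe_{i(n)}$, where $i(n)$ is a currently most probable strategy other than $j$. The target is $\varepsilon$.

A test starts at a date $m$ at which $p_j$ is below the target. It is *passed* at the first date $n\le Km$ at which $p_j(n)$ is at least the target. If there is no such date, it is *failed* at date $n=Km$. In either case it occupies rounds $m,\dots,n-1$.

In every round of a test, $v_j-\bar v\ge1-q-\varepsilon=\rho-2\varepsilon$. If the test is failed, put $T=Km-1$. Then $m-1\le\varepsilon T$, and

$$\tilde R_T\ge(T-m+1)(\rho-2\varepsilon)-(m-1)\ge(\rho-4\varepsilon)T.$$

We shall show that, from any history, the opponent can almost surely bring about a failed test in finite time. Doing so successively for a sequence $\varepsilon\to0$ proves the proposition.

*Step 1. For any $\delta>0$, the opponent can almost surely reach either a failed test or a state with $p_J<\delta$.*

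He runs successive tests of type A, each on a strategy which is least probable among $1,\dots,J-1$ when the test starts. That strategy has probability at most $\alpha$. He stops as soon as a test is failed or $p_J<\delta$, even in the middle of a test.

Until he stops, (1) gives $E_n[p_J(n+1)-p_J(n)]\le-\delta\theta_n\bar v(n)$. Summing over these rounds, $E\sum\theta_n\bar v(n)\le1/\delta$.

If $j(n)$ is the strategy tested in round $n$, then $\bar v(n)=p_{j(n)}(n)$, and so

$$E_n\big[p_{j(n)}(n+1)-p_{j(n)}(n)\big]\le\theta_n\bar v(n).$$

Sum these increments up to the stopping date or a fixed finite date, whichever is earlier. The sum telescopes within each test. Each passed test contributes at least $\varepsilon$. There is at most one other test, and it contributes at least $-1$. Hence the expected number of passed tests is at most $(1+1/\delta)/\varepsilon$. As each test has finite length, the opponent stops almost surely.

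*Step 2. Let $\Psi(p)=-\sum_k\log p_k$. There is a $\psi_0$, depending only on $J$ and $\varepsilon$, with the following property. Suppose that a type B test of a least probable strategy $j$ starts when $\Psi=\psi\ge\psi_0$. Then, with probability at least $1-2J/\sqrt\psi$, the test is failed or ends with $\Psi\ge(1+\varepsilon/2)\psi$.*

At the start $\log p_j\le-\psi/J$, so $p_j$ is below the target if $\psi_0$ is large. Define

$$w(n)=\min_{i\ne j}\sum_{k\ne i,j}p_k(n).$$

The minimum is attained at $i(n)$. During the test $p_j<1/J$, so $p_{i(n)}\ge1/J$ and $\bar v\ge q/J$. All strategies other than $i(n)$ and $j$ pay zero. Therefore

$$E_n\,w(n+1)\le w(n)\big(1-\theta_n\bar v(n)\big)\le w(n)-\theta_nqw(n)/J.$$

With sums taken over the rounds of the test, it follows that $E\sum\theta_nqw(n)\le J$. Moreover,

$$q-\bar v=q(w+p_j)-p_j\le qw.$$

Put $s=\sqrt\psi$. By Markov's inequality and a union bound, with probability at least $1-J/s-Je^{-s}\ge1-2J/s$ we have both $\sum\theta_n(q-\bar v(n))\le s$ and inequality (3) for every strategy. Suppose that this event occurs and that the test is passed. Let $\tau=\sum\theta_n$. Inequality (3) for $j$ gives

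$$\tau\ge\psi/J-s-\log(1/\varepsilon).$$

Adding (3) over all strategies, we find that the final value of $\Psi$ is at least

$$\psi+\sum\theta_n\big(J\bar v(n)-1-q\big)-Js\ \ge\ \psi+\big((J-1)q-1\big)\tau-2Js.$$

Now $(J-1)q-1=(J-1)\varepsilon$ and $(J-1)/J\ge2/3$. So the final value is at least $\psi+\frac23\varepsilon\psi-O(\sqrt\psi)$, which proves the claim.

*Step 3. Producing a failed test.*

Put $\psi_r=(1+\varepsilon/2)^r\psi_0$, and take $\psi_0$ so large that $\sum_{r\ge0}2J/\sqrt{\psi_r}\le1/4$. The opponent applies Step 1 with $\delta=e^{-\psi_0}$. Unless a test is failed, he arrives at a date $m$ with $\Psi\ge\psi_0$. He then chooses $r\ge1$ so large that

$$(K^{r+1}m+1/q)\,e^{-\psi_r/J}\le1/4.$$

This is possible because $\psi_r$ grows exponentially in $r$.

He now runs $r$ tests as in Step 2. He abandons the attempt if, for some $l$, the $l$-th test is passed with $\Psi<\psi_l$. This has probability at most $1/4$. Otherwise either a test is failed, or by date $K^rm$ he has reached a state in which some $j$ has $p_j\le e^{-\psi_r/J}$. In the latter case he runs a type A test of $j$. By Proposition 2 it is passed with probability at most $1/4$.

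Thus, from any history, an attempt ends almost surely and produces a failed test with probability at least $1/2$. Repeated attempts produce one almost surely. Q.E.D.

The geometric growth in Step 2 resembles the approach of replicator dynamics to an attracting heteroclinic cycle [10]. The player may adjust her speed freely, but passing tests drives her smallest probability down doubly exponentially in the number of tests. Calendar time grows at most exponentially.

## 4 An Optimal Rule

The bound of Proposition 3 can be attained by adjusting only the step size in Cross' rule.

**Proposition 4** *For every $J\ge2$ there is a Cross rule with history dependent steps such that, against every opponent,*

$$\limsup_{T\to\infty}\frac{R_T}{T}\le\frac{J-2}{J-1}\qquad\text{almost surely.}$$

*Hence a Hannan consistent payoff monotone rule exists if and only if $J=2$.*

The rule balances two risks. Learning may take the state towards the boundary, and not learning may accumulate regret. We control both by a quadratic potential, following Blackwell's [4] method of approachability.

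In this section $E_n$ conditions on the past and on $u(n)$. Write $\bar u=p\cdot u$ and $d_j=u_j-\bar u$, and define the observable quantities

$$y_j(n)=u_{a(n)}(n)\Big(\frac{\mathbf 1\{a(n)=j\}}{p_j(n)}-1\Big).$$

Then $E_ny_j=d_j$ and $-1\le y_j\le1/p_j$. A Cross rule reads $p_j(n+1)=p_j(n)(1+\theta_ny_j(n))$.

**Lemma** *For $\eta\in(0,\alpha/2)$ and $\delta>0$ there are constants $\delta'>0$ and $C\ge1/\delta'$ with the following property. From any date $m\ge3$ and any state with $\min_jp_j\ge\delta$, the steps can be chosen so that, against every opponent:*

*(i) $\min_jp_j(n)\ge\delta'$ for all $n\ge m$;*

*(ii) with probability at least $1-Cm^{-1/3}$, for all $j$ and all $T\ge m$,*

$$\sum_{n=m}^Ty_j(n)\le(\rho+2\eta)(T-m+1)+CT^{2/3}.$$

**Proof:** Choose a smooth function $\chi:[0,1]\to[0,1]$ which equals 1 on $[0,\alpha-2\eta]$ and 0 on $[\alpha-\eta,1]$. Put

$$\Phi(p)=\sum_k\int_{p_k}^1\frac{\chi(x)}x\,dx,\qquad M=J\log\frac1{\min\{\delta,\eta\}}.$$

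Then

$$\log\frac{\alpha-2\eta}{\min_kp_k}\le\Phi(p)\le J\log\frac1{\min_kp_k}.\tag{4}$$

Call strategy $j$ *low* if $p_j<\alpha-2\eta$. If $j$ is not low, then

$$d_j\le1-p_j\le\rho+2\eta.\tag{5}$$

If $\Phi(p)>M$, then some probability is less than $\eta$. Another is therefore at least $(1-\eta)\alpha\ge\alpha-\eta$, and $\chi$ vanishes there. Using $\bar u\le1-d_j$, we obtain in this case, for every low $j$,

$$-\sum_k\chi(p_k)d_k\le-d_j+(J-2)\bar u\le-(J-1)(d_j-\rho).\tag{6}$$

We now define the steps. Let $\kappa_n=n^{-2/3}\le1/2$ and $\theta_n=c_n\kappa_n$. The player keeps accounts

$$S_j(m)=0,\qquad S_j(n+1)=S_j(n)+(1-c_n)\big(y_j(n)-\rho-2\eta\big).$$

At date $n$ she computes

$$\lambda_j=\kappa_nS_j(n)^+,\qquad\Lambda=\sum_{j\text{ low}}\lambda_j,\qquad\mu=(\Phi(p(n))-M)^+,\qquad W_n=\sum_j\lambda_j^2+\mu^2.$$

She sets $c_n=1$ if $\mu=0$, and otherwise

$$c_n=\frac{\Lambda}{\Lambda+(J-1)\mu}.$$

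There is one exception. From the first date $\zeta$ with $W_\zeta>1$ onwards, all steps are zero.

By (4), $W_m=0$. Before $\zeta$ we have $\Phi\le M+1$, so all probabilities are at least $(\alpha-2\eta)e^{-M-1}$. One step can at most halve a probability. This proves (i) with $\delta'=\frac12(\alpha-2\eta)e^{-M-1}$.

The second derivatives of $\Phi$ are bounded on $\{\min_kp_k\ge\delta'\}$. Hence one round changes $\Phi$ by $-\theta_n\sum_k\chi(p_k)y_k+O(\kappa_n^2)$. We use $\kappa_{n+1}\le\kappa_n$ and the inequality $((x+h)^+)^2\le(x^+)^2+2x^+h+h^2$. For $n<\zeta$ they give

$$E_nW_{n+1}-W_n\le2\kappa_n\Big[(1-c_n)\sum_j\lambda_j(d_j-\rho-2\eta)-c_n\mu\sum_k\chi(p_k)d_k\Big]+C_1\kappa_n^2,$$

where $C_1$ depends only on $J$, $\eta$ and $\delta$.

The expression in square brackets is never positive. If $\mu=0$, it vanishes. If $\mu>0$ and $\Lambda=0$, then $c_n=0$ and (5) applies. In the remaining case let $d$ be the largest $d_j$ among low strategies. By (5) and (6), the expression is at most

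$$\big[(1-c_n)\Lambda-c_n(J-1)\mu\big](d-\rho)=0.$$

Therefore $W_n+C_1\sum_{t\ge n}\kappa_t^2$, stopped at $\zeta$, is a positive supermartingale, and

$$\Pr(\zeta<\infty)\le C_1\sum_{t\ge m}\kappa_t^2\le4C_1m^{-1/3}.$$

Suppose that $\zeta=\infty$. Then $S_j(T+1)\le(T+1)^{2/3}$, so

$$\sum_{n=m}^T(1-c_n)y_j(n)\le(\rho+2\eta)(T-m+1)+(T+1)^{2/3}.$$

Also, $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and hence

$$\sum_{n=m}^Tc_ny_j(n)\le\sum_{n=m}^T\frac{\log p_j(n+1)-\log p_j(n)}{\kappa_n}+\sum_{n=m}^T\frac{\kappa_n}{\delta'^2}\le T^{2/3}\log\frac1{\delta'}+\frac{3T^{1/3}}{\delta'^2}.$$

The last step is summation by parts, using that $1/\kappa_n$ increases and that $\log p_j\in[\log\delta',0]$. Adding the two bounds gives (ii) for a suitable $C$. Q.E.D.

**Proof of Proposition 4:** Put $\eta_k=\alpha/(k+2)$ and $\delta_1=1/J$. Recursively, let $\delta_{k+1}$ and $C^{(k)}$ be the constants which the Lemma gives for $(\eta_k,\delta_k)$. Choose dates $m_1<m_2<\cdots$ with $m_k^{1/3}\ge2^kC^{(k)}$. The player stays at the uniform state until $m_1$. In rounds $m_k,\dots,m_{k+1}-1$ she uses the steps of the Lemma for $(\eta_k,\delta_k)$. Part (i) ensures that each stage starts from an admissible state.

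Assertion (ii) fails in stage $k$ with probability at most $2^{-k}$. Almost surely it fails in only finitely many stages. Since $\eta_k\to0$,

$$\frac1T\sum_{n\le T}y_j(n)\le\rho+o(1)+\sum_{k:\,m_k\le T}C^{(k)}T^{-1/3}.$$

The $k$-th term of the last sum is at most $2^{-k}$ and tends to zero, so the sum tends to zero.

Finally, the differences

$$y_j-(u_j-u_a)=u_j\big(\mathbf 1\{a=j\}/p_j-1\big)$$

are martingale differences, bounded by $n^{1/3}$ in absolute value for $n\ge m_1$. As $\sum n^{2/3}/n^2<\infty$, their averages tend to zero almost surely. This proves the bound. The last sentence of the proposition follows from it and Proposition 3. Q.E.D.

## 5 A Known Horizon

We now allow the rule to depend on $T$. Average regret can then tend to zero, but only slowly. Recall that $\gamma_m$ is the expected maximum of $m$ independent standard normal variables. It is positive for $m\ge2$.

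**Proposition 5** *Let $J\ge3$. For every $T$ and every payoff monotone rule there is a fixed sequence $u(1),\dots,u(T)\in\{0,1\}^J$ on which*

$$E\,R_T\ge\Big(\frac{\gamma_{J-1}^2}4-o(1)\Big)\frac T{\log T}.$$

*The term $o(1)$ tends to zero as $T\to\infty$ for fixed $J$, uniformly over rules.*

The idea is that one bad strategy imposes a budget of about $\log T$ on the total amount of learning. A player who exceeds the budget loses that strategy. A player who respects it cannot follow random fluctuations among the others. The use of slowly changing random payoffs is borrowed from lower bounds for players with a limited number of switches [1], and the Gaussian maximum from Section 3.7 of [7].

**Proof:** Fix $\beta,\varepsilon\in(0,1/2)$ and $b>0$. Put

$$L=\log T,\qquad N=\lfloor\beta T\rfloor,\qquad B=bT/L^2,\qquad\gamma=\gamma_{J-1},$$

and take $T$ so large that $B>1$. For $j<J$ let $x_j(n)$ be independent chains with values $\pm1$. Each starts with a fair sign. After each round, with probability $1/B$, its sign is replaced by a new fair sign. For $n\le N$ let

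$$v_j(n)=1-\varepsilon+\varepsilon x_j(n)\quad(j<J),\qquad v_J(n)=0.$$

After round $N$, the payoff vector is $0$ in environment I and $e_J$ in environment II.

Let $r$ be the largest expected regret of the rule over fixed sequences with payoffs 0 and 1. Both environments are mixtures of such sequences, so in both $E\,R_T\le r$.

Define $A_t=\sum_{n\le t}\theta_n\bar v(n)$ for $t\le N$. Its increments are less than one, by (1) and the positivity of $p_J$. Let $D$ be the event $A_N>(1+\varepsilon)L$. Let $\sigma$ be the first $t$ with $A_t>(1+\varepsilon)L$, with $\sigma=N$ if there is none.

*Step 1. The budget is rarely exceeded.* By (2), $E[p_J(N+1)e^{A_N}]\le1$. Hence $E[p_J(N+1)\mathbf 1_D]\le T^{-1-\varepsilon}$. By Proposition 2, the probability in environment II that $D$ occurs and $J$ is chosen after round $N$ is at most $T^{-\varepsilon}$. If $J$ is not chosen after round $N$, the player earns at most $N$, while strategy $J$ earns $T-N$. Therefore

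$$\Pr(D)\le\frac r{(1-2\beta)T}+T^{-\varepsilon}.\tag{7}$$

The probability of $D$ is the same in both environments.

*Step 2. Within the budget the player gains little.* Let

$$G_n=\sum_{j<J}p_jx_j,\qquad H_n=\sum_{j<J}p_j(v_j-\bar v)x_j,$$

with all terms evaluated at date $n$. The replacement of signs is independent of play, so (1) gives

$$E_nG_{n+1}=(1-1/B)(G_n+\theta_nH_n).$$

Equivalently, $G_n=B(G_n-E_nG_{n+1})+(B-1)\theta_nH_n$. Since $|G_n|\le1$, optional stopping yields

$$E\sum_{n\le\sigma}G_n\le2B+(B-1)\,E\sum_{n\le\sigma}\theta_nH_n.\tag{8}$$

Write $z=1-p_J$. Then $|G|\le z$ and $\bar v=(1-\varepsilon)z+\varepsilon G\ge(1-2\varepsilon)z$. Consequently

$$H=(1-\varepsilon)p_JG+\varepsilon z-\varepsilon G^2\le(p_J+\varepsilon)z\le\frac{(p_J+\varepsilon)\bar v}{1-2\varepsilon}.\tag{9}$$

Equation (1) for strategy $J$ shows that $E\sum_{n\le N}\theta_np_J\bar v\le1$. Also $A_\sigma\le(1+\varepsilon)L+1$. Thus

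$$E\sum_{n\le\sigma}G_n\le\big(\varepsilon k_\varepsilon+o(1)\big)BL,\qquad k_\varepsilon=\frac{1+\varepsilon}{1-2\varepsilon}.\tag{10}$$

*Step 3. The gain of the best strategy.* We claim that

$$E\max_{j<J}\sum_{n\le N}x_j(n)=(\gamma+o(1))\sqrt{2BN}.\tag{11}$$

Each sum has the form $\sum_i\ell_is_i$. Here the $s_i$ are independent fair signs, and the $\ell_i$ are the lengths of the runs between replacements, the last one truncated. The untruncated lengths are independent and geometric, with mean $B$, second moment $2B^2-B$ and fourth moment $O(B^4)$.

Both $B$ and $N/B$ tend to infinity. The inequalities of Chebyshev and Markov therefore show that, in probability, the number of runs is $(1+o(1))N/B$, the longest run is $o(\sqrt{BN})$, and $\sum\ell_i^2=(1+o(1))2BN$. Apply Lindeberg's theorem conditionally on the lengths. The $J-1$ sums, divided by $\sqrt{2BN}$, converge in distribution to independent standard normal variables. Each sum has second moment $\sum_{n,n'\le N}(1-1/B)^{|n-n'|}\le2BN$. This gives uniform integrability, and (11) follows.

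*Step 4. Conclusion.* Consider environment I. Apply Jensen's inequality conditionally on the chains, and use $\bar v\le1-\varepsilon+\varepsilon G$. This gives

$$r\ge E\Big[\max_{j<J}\sum_{n\le N}v_j(n)-\sum_{n\le N}\bar v(n)\Big]\ge\varepsilon E\Big[\max_{j<J}\sum_{n\le N}x_j(n)-\sum_{n\le\sigma}G_n\Big]-\varepsilon N\Pr(D).\tag{12}$$

Insert (7), (10) and (11), and choose $b=\gamma^2/(4\varepsilon^2)$. Then

$$\Big(1+\frac\varepsilon{1-2\beta}\Big)r\ge\gamma^2\Big(\frac{\sqrt{2\beta}}2-\frac{k_\varepsilon}4-o(1)\Big)\frac TL.$$

None of the error terms depends on the rule. Let $T\to\infty$, then $\varepsilon\to0$, and then $\beta\to1/2$. Q.E.D.

The rule studied in [6] attains this order.

**Proposition 6** *Fix $J\ge2$. For large $T$, consider the Cross rule with uniform initial state and constant step $\theta=2(\log T-6\log\log T)/T$. Uniformly over all opponents,*

$$E\,R_T\le\Big(\frac{\log J}2+o(1)\Big)\frac T{\log T}.$$

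**Proof:** We use the notation of Section 4, and $L=\log T$. Fix $j$, and let

$$X_t=\sum_{n\le t}d_j(n),\qquad\Pi_t=\prod_{n\le t}(1+\theta d_j(n)),\qquad Z_t=\frac{p_j(t+1)}{\Pi_t}.$$

For large $T$ we have $\theta\le1/2$ and $e^{-\theta^2T}\ge1/2$, and $\Pi_t\ge\exp(\theta X_t-\theta^2T)$.

The process $Z$ is a martingale with $Z_0=1/J$. The conditional variance of $p_j(t+1)$ is at most $\theta^2p_j(t)$. So the conditional variance of $Z_t$ is at most $4\theta^2Z_{t-1}/\Pi_{t-1}$.

Let $\zeta$ be the first $t\le T$ with $X_t\le-T/2$, with $\zeta=T$ if there is none. For $t\le\zeta$ we have $\Pi_{t-1}\ge\frac12e^{-\theta T/2}=L^6/(2T)$. Hence

$$\operatorname{Var}(Z_\zeta)\le8(\theta T)^2/L^6\le32/L^4.$$

By Chebyshev's inequality, $Z_\zeta\ge(1-1/L)/J$ except with probability at most $32J^2/L^2$.

Suppose that this inequality holds. If $X_\zeta\le-T/2$, then $\zeta\ge T/2$, and so $X_T\le0$. Otherwise $\zeta=T$ and $\Pi_T\le1/Z_T\le J/(1-1/L)$. This gives $\theta X_T\le\log J+o(1)$.

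The exceptional events for all $j$ together contribute $O(T/L^2)$ to the expected regret. Replacing $\sum\bar u(n)$ by the realised payoff contributes at most $\sqrt T$. Thus $E\,R_T\le(\log J+o(1))/\theta+o(T/L)$. Q.E.D.

The factor 2 in the step has a simple meaning. The player can afford to lose a strategy once it has fallen $T/2$ behind, because it can no longer catch up.

## 6 Approximate Monotonicity

The order of the bound in Proposition 5 survives small violations of monotonicity. Call a rule *$\xi$-monotone* if, after every history and for every $u\in\{0,1\}^J$, the inequality $u_i\ge u_j$ implies $g_i(u)\ge g_j(u)-\xi$.

**Proposition 7** *For each $J\ge3$ there is a $c>0$ with the following property. Let $0\le\xi_T=o(T^{-1/2})$. For all large $T$, every $\xi_T$-monotone rule satisfies*

$$E\,R_T\ge\frac{cT}{\log T+\xi_TT}$$

*on some fixed sequence with payoffs 0 and 1.*

**Proof:** Write $\xi=\xi_T$. All constants below depend only on $J$. In the proof of Proposition 1, each equality obtained from monotonicity now holds up to $O(\xi)$, and $\theta_{ij}\ge-O(\xi)$. Take $\theta=\max\{\theta_{12},0\}$. Then (1) holds with an error of at most $C\xi$ inside the square brackets.

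Repeat the proof of Proposition 5 with $\beta=\varepsilon=1/4$, $L=\log T+\xi T$ and $B=bT/L^2$. In the definitions of $D$ and $\sigma$, use the threshold $(C+2)L$.

In Step 1 we now have $E[p_J(N+1)e^{A_N}]\le e^{C\xi N}$. In the comparison environment of Proposition 2, the expectation of $p_J$ grows by a factor of at most $e^{C\xi}$ per round. So the probability that $D$ occurs and $J$ is later chosen is at most $Te^{C\xi T-(C+2)L}\le1/T$. Hence $\Pr(D)\le(2r+1)/T$.

In Step 2 the increments of $A$ are at most $1+C\xi$, and the right side of (8) increases by at most $BC\xi T$. By (9), $H\le3\bar v$. Therefore $E\sum_{n\le\sigma}G_n\le C'BL$.

Step 3 is unchanged, since $B\to\infty$ and $N/B\to\infty$. Inequality (12) now gives

$$2r\ge\frac T{4L}\Big(\gamma_{J-1}\sqrt{b/2}-C'b-o(1)\Big).$$

A sufficiently small $b>0$ completes the proof. Q.E.D.

For example, let $1/2<a<1$. To guarantee expected regret $O(T^a)$ with three or more strategies, a rule must violate monotonicity after some history by an amount of order at least $T^{-a}$.

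## 7 Issues for Further Research

The opponent in Proposition 3 reacts to the player's state. We have not determined the best long run guarantee against infinite payoff sequences which are fixed in advance. It may be smaller, because such a sequence cannot always reward the currently most probable strategy.

Propositions 5 and 6 determine the order of regret for each $J\ge3$, but their constants agree only as $J\to\infty$. For $J=3$ they are $1/(4\pi)$ and $(\log3)/2$. The exact constant for fixed $J$ remains open.

Finally, Proposition 2 relies on the player learning nothing about strategies she does not use. It would be interesting to know how often she must observe forgone payoffs before the long run guarantee falls below $(J-2)/(J-1)$.

## References

[1] Altschuler, J. and K. Talwar, Online Learning over a Finite Action Set with Limited Switching, *Conference on Learning Theory*, 2018; arXiv:1803.01548.

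[2] Auer, P., N. Cesa-Bianchi, Y. Freund and R. Schapire, The Nonstochastic Multiarmed Bandit Problem, *SIAM Journal on Computing* 32 (2002), 48-77.

[3] Beggs, A., On the Convergence of Reinforcement Learning, *Journal of Economic Theory* 122 (2005), 1-36.

[4] Blackwell, D., An Analog of the Minimax Theorem for Vector Payoffs, *Pacific Journal of Mathematics* 6 (1956), 1-8.

[5] Börgers, T., A. Morales and R. Sarin, Expedient and Monotone Learning Rules, *Econometrica* 72 (2004), 383-405.

[6] Börgers, T. and R. Sarin, Learning Through Reinforcement and Replicator Dynamics, working paper, October 1995 (the version cited here); published in *Journal of Economic Theory* 77 (1997), 1-14.

[7] Cesa-Bianchi, N. and G. Lugosi, *Prediction, Learning, and Games*, Cambridge: Cambridge University Press, 2006.

[8] Cross, J.G., A Stochastic Learning Model of Economic Behavior, *Quarterly Journal of Economics* 87 (1973), 239-266.

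[9] Freeman, R., D. Pennock, C. Podimata and J. Wortman Vaughan, No-Regret and Incentive-Compatible Online Learning, *International Conference on Machine Learning*, 2020.

[10] Gaunersdorfer, A. and J. Hofbauer, Fictitious Play, Shapley Polygons, and the Replicator Equation, *Games and Economic Behavior* 11 (1995), 279-303.

[11] Hofbauer, J., S. Sorin and Y. Viossat, Time Average Replicator and Best-Reply Dynamics, *Mathematics of Operations Research* 34 (2009), 263-269.

[12] Mortazavi, A., J. Lin and N. Mehta, On the Price of Exact Truthfulness in Incentive-Compatible Online Learning with Bandit Feedback: A Regret Lower Bound for WSU-UX, arXiv:2404.05155, 2024.

[13] Orabona, F. and D. Pál, Scale-Free Online Learning, *Theoretical Computer Science* 716 (2018), 50-69.

[14] Roth, A. and I. Erev, Learning in Extensive-Form Games: Experimental Data and Simple Dynamic Models in the Intermediate Term, *Games and Economic Behavior* 8 (1995), 164-212.

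[15] Rustichini, A., Optimal Properties of Stimulus-Response Learning Models, *Games and Economic Behavior* 29 (1999), 244-273.

[16] Samuelson, L. and J. Zhang, Evolutionary Stability in Asymmetric Games, *Journal of Economic Theory* 57 (1992), 363-391.

[17] Zimmert, J. and T. Marinov, Incentive-Compatible Bandits: Importance Weighting No More, arXiv:2405.06480, 2024.
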